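\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\def\0{\mathbf{0}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Z{\mathbb{Z}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\def\G{\Gamma}

\begin{document}

\title{Probabilistic Forwarding of Coded Packets on the Square Lattice:
A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a source at the origin of the infinite lattice $\Z^2$ that
broadcasts $n$ coded packets, any $k$ of which suffice for decoding. Every
other node relays each new packet with probability $p$, all decisions being
independent. For fixed $k \le n$ and $p$ above the site percolation
threshold, Vinay Kumar and Kashyap found the limit, as $m \to \infty$, of
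the expected fraction of nodes in the central $m \times m$ grid that can
decode. Their proof applies a multi-dimensional ergodic theorem after
conditioning on the set of packets that spread to infinity. We give a short
proof, valid for every $p$, that needs neither step. The number of packets
reaching any one node is exactly binomial, and a two-sided inclusion of
events gives the limit of its success probability at distant nodes. The only
percolation theorem used is the uniqueness of the infinite cluster, which
the original proof also uses.
\end{abstract}

\section{Introduction}\label{sec:intro}

Networks of small, battery-powered devices often have to pass a message from
one node to nearly all the others, with no central coordination. Having
every node repeat every packet achieves this, but wastes energy. A cheaper
option is to let each node repeat a packet only with some probability $p$
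\cite{sasson,haas}. Some nodes will then miss some packets, and the source
can compensate by coding, so that any $k$ of its $n$ packets determine the
message.

Vinay Kumar and Kashyap \cite{vk19} analyzed this scheme on trees and grids.
Their main theorem concerns the protocol on $\Z^2$, with $p$ above the site
percolation threshold. It expresses the limiting expected fraction of nodes
that can decode as a double sum. The proof treats the $n$ packets jointly.
It splits the probability space into $2^n$ events, according to which
packets spread to infinity, and computes their probabilities given that the
origin is open. On each event it discards the finite clusters and obtains a
density from Tempelman's ergodic theorem and dominated convergence. The
longer paper \cite{vk21} goes on to the protocol confined to a finite grid,
and \cite{vky} treats random geometric graphs. Both again rest on ergodic
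theorems.

Our aim is to prove the theorem of \cite{vk19} without this machinery. The
theorem is about an expectation, so it can be proved one node at a time. At
a fixed node the packets arrive independently, so it can also be proved one
packet at a time. What remains is the probability that a single packet
reaches a distant node, and we squeeze this between two explicit bounds. The
argument works for all $p \in [0,1]$, and it gives the limiting probability
of decoding at individual distant nodes as well as the spatial average.

The squeeze adapts a standard argument in percolation theory, by which
uniqueness of the infinite cluster gives the limit of the connectivity
function (see \cite{akn,grimmett} for background). The same truncation and
union bound appear, for a dependent model, in \cite[Sec.~5.2]{ticse}. We
also recall the binomial form of the limit being noted in \cite{vk21} as a
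restatement of the double sum. We claim neither as new. Our contribution is
the direct reduction of the theorem to this one-packet estimate.

Section~\ref{sec:formulation} sets up the problem. Section~\ref{sec:grid}
introduces the percolation model and states the results. The complete proof
of the main theorem is in Section~\ref{sec:proofs} of the Appendix.

\section{Problem Formulation}\label{sec:formulation}

The nodes are the points of $\Z^2$. We write $|x|$ for the $\ell^1$ norm,
and $x$ and $y$ are neighbours if $|x-y|=1$. Fix integers $1 \le k \le n$
and a probability $p \in [0,1]$. The source, placed at the origin $\0$,
sends $n$ coded packets to all its neighbours. When any other node first
receives a given packet, it sends the packet to all its neighbours with
probability $p$, and otherwise drops it. Later copies are ignored. The
decisions are independent across nodes and across packets.

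Let $\cR_{k,n}^\infty$ be the set of nodes that receive at least $k$ of the
packets, the source included. For odd $m$, let $\G_m$ be the $m \times m$
grid centred at $\0$. We wish to find the limit of
\[
\E\Bigl[\frac{1}{m^2}\,|\cR_{k,n}^\infty \cap \G_m|\Bigr]
\]
as $m \to \infty$. As in the theorem of \cite{vk19}, packets travel on the
whole lattice, and $\G_m$ is only the window in which receivers are counted.

\section{Grids}\label{sec:grid}

\subsection{Site percolation on $\Z^2$}\label{sec:perc}

Let ${(X_u)}_{u \in \Z^2}$ be i.i.d.\ $\mathrm{Ber}(p)$ random variables.
Call the site $u$ \emph{open} if $X_u=1$, and \emph{closed} otherwise. The
\emph{open clusters} are the connected components of the set of open sites.
Adding to an open cluster the closed sites adjacent to it gives an
\emph{extended cluster}. Following \cite{vk19}, let $\theta=\theta(p)$ and
$\theta^+=\theta^+(p)$ be the probabilities that $\0$ lies in an infinite
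open cluster and in an infinite extended cluster, respectively. The
threshold $p_c$ is the infimum of the values of $p$ for which $\theta(p)>0$.

Say that a site $x$ \emph{touches} an open cluster if the cluster contains a
neighbour of $x$, and put
\[
A_x := \{x \text{ touches an infinite open cluster}\}.
\]
Whether $x$ is open or closed, $A_x$ is exactly the event that $x$ lies in
an infinite extended cluster. Thus $\P(A_x)=\theta^+$ for every $x$.

We use one classical fact, due to Aizenman, Kesten and Newman \cite{akn};
see also \cite{ggr,bk}.

\begin{thm}\label{thm:unique}
For every $p \in [0,1]$, there is almost surely at most one infinite open
cluster.
\end{thm}

This fact is taken as known in \cite{vk19}. For completeness only, a proof
is included in Section~\ref{sec:unique} of the Appendix.

The next lemma is from \cite{vk19}. It is needed for counting transmissions
and in Section~\ref{sec:unique}, but not in Section~\ref{sec:proofs}'s
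derivation of the main theorem.

\begin{lem}\label{lem:theta}
The event $A_\0$ is independent of $X_\0$, and $\theta = p\,\theta^+$.
\end{lem}
\begin{proof}
Closing $\0$ breaks a cluster that contains it into at most four pieces,
each containing a neighbour of $\0$. If the cluster was infinite, so is one
of the pieces. Hence $A_\0$ does not depend on $X_\0$. Finally, $\0$ is in
an infinite open cluster iff $A_\0$ occurs and $X_\0=1$.
\end{proof}

\subsection{Packet reception as a percolation event}\label{sec:relate}

Consider a single packet. Each node decides about it at most once, so the
decisions may be drawn in advance: a node $u \ne \0$ will relay the packet,
should it arrive, iff $X_u=1$. The packet then reaches $x$ iff the following
event occurs:
\[
B_x := \left\{\begin{array}{c}
\text{some self-avoiding path from $\0$ to $x$}\\
\text{has all its interior sites open}
\end{array}\right\}.
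\]
We set $q(x):=\P(B_x)$, with $q(\0)=1$. The event $B_x$ involves neither
$X_\0$ nor $X_x$. In particular, conditioning on the origin being open, as
is done in \cite{vk19}, would not change $q(x)$. The $n$ packets use $n$
independent copies of ${(X_u)}_{u \in \Z^2}$.

\subsection{Analysis of receptions and transmissions}\label{sec:analysis}

Our main result is below. For $p>p_c$, part~(b) is the main theorem of
\cite{vk19}. We use the convention $0^0=1$.

\begin{thm}\label{thm:main}
Fix $1 \le k \le n$ and $p \in [0,1]$, and let
$Y \sim \mathrm{Bin}(n,(\theta^+)^2)$. For the protocol on $\Z^2$:
\begin{enumerate}
\item[\emph{(a)}] $\P(x \in \cR_{k,n}^\infty) \to \P(Y \ge k)$ as
$|x| \to \infty$.
\item[\emph{(b)}] We have
\begin{align*}
\lim_{m\to\infty} & \E\Bigl[\frac{1}{m^2}\,|\cR_{k,n}^\infty \cap \G_m|\Bigr]
 \ = \ \P(Y \ge k) \\
& = \ \sum_{t=k}^{n}\sum_{j=k}^{t}\binom{n}{t}\binom{t}{j}
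 (\theta^+)^{t+j}(1-\theta^+)^{n-j}.
\end{align*}
\end{enumerate}
\end{thm}

The proof shows that $q(x) \to (\theta^+)^2$. One factor of $\theta^+$ is
for the packet to escape from the source, and the other is for the receiver
to touch the infinite cluster. The same limit also recovers the count of
transmissions obtained in \cite{vk19}.

\begin{prop}\label{prop:trans}
Let $0<p\le 1$, and let $\cT$ be the set of nodes of $\Z^2$ that transmit a
given packet. Then
\[
\lim_{m\to\infty}\E\Bigl[\frac{1}{m^2}\,|\cT \cap \G_m|\Bigr]
 = \frac{\theta^2}{p}.
\]
\end{prop}

\appendix

\subsection{Proofs of the results on receptions and transmissions}
\label{sec:proofs}

\begin{lem}\label{lem:q}
For every $p \in [0,1]$, we have $q(x) \to (\theta^+)^2$ as
$|x| \to \infty$.
\end{lem}

\begin{IEEEproof}
For $r \ge 1$, let $A_x^r$ be the event that some connected set of $r$ open
sites contains a neighbour of $x$. It depends only on the sites within
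distance $r$ of $x$, and its probability $a_r$ is the same for all $x$.
Since $x$ touches at most four clusters, $A_x^r$ decreases to $A_x$ as
$r \to \infty$. Hence $a_r \to \theta^+$.

Let $|x|>2r$. Then, up to a null set,
\begin{equation}\label{eq:squeeze}
A_\0 \cap A_x \ \subseteq \ B_x \ \subseteq \ A_\0^r \cap A_x^r .
\end{equation}
The first inclusion holds because, by Theorem~\ref{thm:unique}, $\0$ and $x$
touch the same cluster, and so can be joined through it. The second holds
because a path from $\0$ to $x$ has at least $r$ interior sites, of which we
may take the first $r$ and the last $r$.

The events $A_\0^r$ and $A_x^r$ depend on disjoint sets of sites, so the
right-hand side of \eqref{eq:squeeze} has probability $a_r^2$. It differs
from the left-hand side only within
$(A_\0^r \setminus A_\0) \cup (A_x^r \setminus A_x)$, which has probability
at most $2(a_r-\theta^+)$. Therefore,
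\[
a_r^2 - 2(a_r-\theta^+) \ \le \ q(x) \ \le \ a_r^2 .
\]
Let $|x| \to \infty$, and then $r \to \infty$.
\end{IEEEproof}

\medskip

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The packets are forwarded independently, so the number that reach $x$ has
the $\mathrm{Bin}(n,q(x))$ distribution. A binomial tail is a polynomial in
the success probability, so Lemma~\ref{lem:q} gives~(a).

The expectation in~(b) is the average of $\P(x \in \cR_{k,n}^\infty)$ over
$x \in \G_m$. By~(a), for any $\epsilon>0$, all but finitely many of these
probabilities are within $\epsilon$ of $\P(Y \ge k)$. Hence the average
converges to $\P(Y \ge k)$.

To obtain the double sum, toss $n$ coins, each showing heads with
probability $\theta^+$, and toss again those that showed heads. The number
of heads in the second round is distributed as $Y$. The probability of $t$
heads in the first round and $j$ in the second is
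\[
\binom{n}{t}(\theta^+)^t(1-\theta^+)^{n-t}\cdot
\binom{t}{j}(\theta^+)^j(1-\theta^+)^{t-j}.
\]
Summing over $k \le j \le t \le n$ completes the proof.
\end{IEEEproof}

\medskip

\begin{IEEEproof}[Proof of Proposition~\ref{prop:trans}]
A node $x \ne \0$ transmits iff $B_x$ occurs and $X_x=1$. These events are
independent, so Lemmas~\ref{lem:q} and~\ref{lem:theta} give
$\P(x \in \cT)=p\,q(x) \to p\,(\theta^+)^2=\theta^2/p$. Now average over
$\G_m$.
\end{IEEEproof}

\subsection{Uniqueness of the infinite cluster}\label{sec:unique}

A reader who accepts Theorem~\ref{thm:unique} may skip this subsection. The
argument is a version of the boundary-to-volume method of \cite{akn}, as
simplified by Gandolfi, Grimmett and Russo \cite{ggr}. It uses only
Lemma~\ref{lem:theta} and the strong law of large numbers.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:unique}]
We may assume $0<p<1$. Put $\lambda=(1-p)/p$. For a closed site $y$, let
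$N_y$ be the number of infinite open clusters that $y$ touches, and let
$N_y=0$ if $y$ is open. We first show that $\E[N_\0] \le \lambda\theta$.

For an open site $x \in \G_m$, let $D_x$ be its open cluster in the subgraph
$\G_m$, and let $b_x$ be the number of closed sites of $\G_m$ adjacent to
$D_x$. Set $\rho_x=b_x/|D_x|$ if $x$ lies in an infinite open cluster of
$\Z^2$, and $\rho_x=0$ for all other $x \in \G_m$. Then $\rho_x \le 4$, and
\begin{equation}\label{eq:count}
\sum_{y \in \G_{m-2}} N_y \ \le \ \sum_{x \in \G_m} \rho_x .
\end{equation}
Indeed, the right-hand side counts the pairs $(y,D)$ in which $D$ is an open
cluster of $\G_m$ contained in an infinite cluster, and $y \in \G_m$ is a
closed site adjacent to $D$. Each $y \in \G_{m-2}$ is in at least $N_y$ such
pairs.

Reveal the state of $x$, and then repeatedly reveal the first site of
$\G_m$, in some fixed order, that is unrevealed and adjacent to a revealed
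open site. The states seen form an initial segment of an i.i.d.\
$\mathrm{Ber}(p)$ sequence, which we continue with fresh coin tosses. If $x$
is open, the segment has $|D_x|$ ones and $b_x$ zeros. Fix $\epsilon>0$. Let
$\eta_r$ be the probability that, in some initial segment of length at least
$r$, the number of zeros exceeds $\lambda+\epsilon$ times the number of
ones. It does not depend on $x$ or $m$, and $\eta_r \to 0$ by the strong
law.

If $x \in \G_{m-2r}$ lies in an infinite open cluster, then $|D_x| \ge r$.
Thus $\E[\rho_x] \le (\lambda+\epsilon)\theta+4\eta_r$ for all
$x \in \G_{m-2r}$. There are at most $4rm$ other sites in $\G_m$, so
\eqref{eq:count} yields
\[
(m-2)^2\,\E[N_\0] \ \le \
m^2\bigl((\lambda+\epsilon)\theta+4\eta_r\bigr)+16rm .
\]
Dividing by $m^2$ and letting $m \to \infty$, $r \to \infty$ and
$\epsilon \to 0$, in this order, we get $\E[N_\0] \le \lambda\theta$.

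On the other hand, Lemma~\ref{lem:theta} gives
$\P(N_\0 \ge 1)=(1-p)\theta^+=\lambda\theta$. It follows that
$\P(N_\0 \ge 2)=0$. So, almost surely, no closed site touches two infinite
open clusters. Forcing a fixed finite set $F$ of sites to be open multiplies
the probability of any event by at most $p^{-|F|}$. Hence, almost surely,
the same conclusion holds after opening $F$, simultaneously for the
countably many choices of $F$.

Now suppose that there are two infinite open clusters, and open the sites of
a path between them one at a time. Just before they first become connected,
the site about to be opened is a closed site touching two infinite open
clusters. We have just shown that this has probability zero.
\end{IEEEproof}

\end{document}
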